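\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KKK}{\boldsymbol{\mathcal K}}
\newcommand{\NN}{\mathbb N}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\gra}{gra}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bzero}{\boldsymbol 0}
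\newcommand{\bC}{\boldsymbol C}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bZ}{\boldsymbol Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Best Approximation from the Kuhn-Tucker Set\\
without Weak Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Alotaibi, Combettes, and Shahzad showed that a Haugazeau-type
splitting algorithm converges strongly to the Kuhn-Tucker point of a
composite monotone inclusion that lies nearest to the starting
point. We give a short, self-contained proof of their theorem, with
the same hypotheses and conclusions, by showing directly that the
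iterates form a Cauchy sequence. Beyond scalar product computations,
the proof uses only completeness and the definition of maximal
monotonicity. Weak compactness, the Kadec-Klee property, the
projection theorem, demiclosedness principles, and sum theorems for
monotone operators play no role.
\end{abstract}

\section{Introduction}

Let $f$ and $g$ be proper lower semicontinuous convex functions on
real Hilbert spaces $\HH$ and $\GG$, and let $L\colon\HH\to\GG$ be
linear and bounded. A pair $(x,v^*)$ that satisfies the Kuhn-Tucker
conditions $-L^*v^*\in\partial f(x)$ and $v^*\in\partial g(Lx)$
consists of a minimizer of $f+g\circ L$ and a solution to the
Fenchel-Rockafellar dual problem. These conditions remain meaningful
for general monotone operators, and splitting methods converging
weakly to a pair that satisfies them are found in
\cite{Alot14,Bric11,Ecks08}. In \cite{Alot15}, Alotaibi, Combettes,
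and Shahzad addressed the following more demanding task.

\begin{problem}
\label{prob:1}
The data are real Hilbert spaces $\HH$ and $\GG$, maximally monotone
operators $A\colon\HH\to 2^{\HH}$ and $B\colon\GG\to 2^{\GG}$, a
bounded linear operator $L\colon\HH\to\GG$, and a point
$(x_0,v_0^*)$ in $\KKK=\HH\oplus\GG$. It is assumed that
$0\in Ax+L^*BLx$ for some $x\in\HH$. Find the point
$(\overline{x},\overline{v}^*)$ of the Kuhn-Tucker set
\begin{equation}
\bZ=\menge{(x,v^*)\in\KKK}{-L^*v^*\in Ax\;\;\text{and}\;\;
Lx\in B^{-1}v^*}
\end{equation}
which is nearest to $(x_0,v_0^*)$.
\end{problem}

Their main result \cite[Theorem~3.3]{Alot15}, restated below as
Theorem~\ref{t:1}, is the strong convergence to
$(\overline{x},\overline{v}^*)$ of an algorithm modeled on that of
Haugazeau \cite{Haug68} (see also \cite{Baus01,Comb00,Solo00}). The
proof has three parts. The update formula is identified as a
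projection onto the intersection of two half-spaces. The weak
cluster points of the iterates are shown to lie in $\bZ$ through a
demiclosedness principle taken from \cite{Alot14}. Finally, weak
compactness, weak lower semicontinuity of the norm, and the
Kadec-Klee property yield strong convergence. The simplest later
approach that we know is that of \cite[Section~4]{Buic20} and
\cite[Section~4]{Comb24}. It retains the first and third parts, and
it reduces the second to the weak-strong sequential closedness of
the graph of a single operator, whose maximal monotonicity comes
from a sum theorem. The passage through weak cluster points is also
present in \cite{Comb18} and in the recent analyses
\cite[Theorem~4.5]{Diaz26} and \cite[Theorem~3.1]{Mada26}.

A more direct argument is known for a different class of algorithms,
which store all past half-spaces and project $\bx_0$ onto their
intersection \cite{Taka08}. Since these intersections are nested,
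the iterates satisfy
\begin{equation}
\label{e:nested}
\scal{\bx_m-\bx_n}{\bx_0-\bx_n}\leq 0
\end{equation}
for all $m\geq n$, and Bauschke, Chen, and Wang
\cite[Lemma~1.2]{Baus14} deduced from this that, if bounded, they
form a Cauchy sequence. Haugazeau's method stores only two
half-spaces, and its construction guarantees \eqref{e:nested} only
for $m\in\{n,n+1\}$. Our observation is that monotonicity restores
\eqref{e:nested} in the limit $m\to+\infty$, for each fixed $n$, and
that this is all the Cauchy argument needs. Weak cluster points then
disappear from the proof, along with the results needed to produce,
locate, and exploit them. Weak compactness has been removed from
other convergence proofs by proof mining, for instance for
Halpern-type iterations \cite{Ferr19} and Dykstra's algorithm
\cite{Pint23}; we do not use those techniques.

Section~\ref{sec:2} contains the Cauchy argument, and
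Section~\ref{sec:3} derives the theorem from it. No outside result
is invoked in these two sections. In Section~\ref{sec:4}, we recover
the resolvent implementation of \cite{Alot15}.

\medskip
\noindent
{\bfseries Notation.}
We write $\scal{\cdot}{\cdot}$ for scalar products, $\to$ for strong
convergence, $\weakly$ for weak convergence, and $\gra A$ for the
graph of $A$. A set $M\subset\HH\times\HH$ is monotone if
$\scal{x-y}{x^*-y^*}\geq 0$ for all $(x,x^*)$ and $(y,y^*)$ in $M$.
An operator $A\colon\HH\to 2^{\HH}$ is maximally monotone if
$\gra A$ is monotone and ceases to be so when any point is added to
it. In other words,
\begin{equation}
\label{e:max}
\sup_{(a,a^*)\in\gra A}\scal{x-a}{a^*-x^*}\;
\begin{cases}
=0,&\text{if}\;(x,x^*)\in\gra A;\\
\in\left]0,+\infty\right],&\text{otherwise.}
\end{cases}
\end{equation}
Numbered statements in the references are those of the arXiv
versions.

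\section{A Haugazeau algorithm on a monotone set}
\label{sec:2}

In this section $\KKK$ can be any real Hilbert space. With
$(\bx,\by,\bw)\in\KKK^3$ we associate
\begin{equation}
\be=\bx-\by,\quad\bd=\by-\bw,\quad\chi=\scal{\be}{\bd},\quad
\mu=\|\be\|^2,\quad\nu=\|\bd\|^2,\quad\rho=\mu\nu-\chi^2\geq 0.
\end{equation}
Unless $\rho=0$ and $\chi<0$, Haugazeau's update is defined by
\begin{equation}
\label{e:Q}
Q(\bx,\by,\bw)=
\begin{cases}
\bw,&\text{if}\;\rho=0\;\text{and}\;\chi\geq 0;\\
\bx-(1+\chi/\nu)\bd,&\text{if}\;\rho>0\;\text{and}\;
\chi\nu\geq\rho;\\
\by+(\nu/\rho)(\chi\be-\mu\bd),&\text{if}\;\rho>0\;\text{and}\;
\chi\nu<\rho.
\end{cases}
\end{equation}
What we need to know about $Q$ can be read off this formula.

\begin{lemma}
\label{l:1}
Suppose that some $\bc\in\KKK$ satisfies $\scal{\bc-\by}{\be}\leq 0$
and $\scal{\bc-\bw}{\bd}\leq 0$. Then $\bq=Q(\bx,\by,\bw)$ is
defined, $\scal{\bq-\by}{\be}\leq 0$, $\|\bd\|\leq\|\bq-\by\|$, and
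there are real numbers $\sigma\geq 0$ and $\omega\geq 0$ such that
\begin{equation}
\label{e:comb}
(\forall\bz\in\KKK)\quad\scal{\bz-\bq}{\bx-\bq}=
\sigma\scal{\bz-\by}{\be}+\omega\scal{\bz-\bw}{\bd}.
\end{equation}
\end{lemma}
\begin{proof}
If $\nu=0$, then $\bq=\bw=\by$ and we take $(\sigma,\omega)=(1,0)$.
Now let $\nu>0$. If $\rho=0$, then $\be=(\chi/\nu)\bd$, and the
inequalities $\scal{\bc-\by}{\bd}\leq-\nu<0$ and
$\scal{\bc-\by}{\be}\leq 0$ force $\chi\geq 0$; moreover,
$\bx-\bw=(1+\chi/\nu)\bd$. Hence $\bq$ is defined in all cases, and
$\bx-\bq=\sigma\be+\omega\bd$ with the nonnegative coefficients
\begin{equation}
(\sigma,\omega)=
\begin{cases}
(0,\,1+\chi/\nu),&\text{if}\;\chi\nu\geq\rho;\\
(1-\chi\nu/\rho,\,\mu\nu/\rho),&\text{if}\;\chi\nu<\rho.
\end{cases}
\end{equation}
Since $\bq-\by=(1-\sigma)\be-\omega\bd$, substitution gives
\begin{equation}
\begin{aligned}
\scal{\bq-\by}{\bd}&=(1-\sigma)\chi-\omega\nu=-\nu,\\
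\scal{\bq-\by}{\be}&=(1-\sigma)\mu-\omega\chi
=\min\{0,\rho/\nu-\chi\}.
\end{aligned}
\end{equation}
The first line yields $\|\bd\|\leq\|\bq-\by\|$ and
$\scal{\bq-\bw}{\bd}=0$. The second yields
$\scal{\bq-\by}{\be}\leq 0$ and $\sigma\scal{\bq-\by}{\be}=0$. Thus
the two sides of \eqref{e:comb} are affine functions of $\bz$ which
have the same gradient and vanish at $\bq$.
\end{proof}

\begin{proposition}
\label{p:1}
Let $\bM\subset\KKK\times\KKK$ be a monotone set that contains a
pair $(\bc,\bzero)$, and set
\begin{equation}
\label{e:C}
\bC=\menge{\bz\in\KKK}{(\forall(\bp,\bu)\in\bM)\;\;
\scal{\bz-\bp}{\bu}\leq 0}.
\end{equation}
Let $\bx_0\in\KKK$, let $\delta>0$, and iterate
\begin{equation}
\label{e:abs}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{choose}\;(\bp_n,\bu_n)\in\bM\;\text{and}\;\theta_n\geq\delta\;
\text{with}\;\theta_n\|\bu_n\|^2\leq\scal{\bx_n-\bp_n}{\bu_n}\\
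\bx_{n+1/2}=\bx_n-\theta_n\bu_n\\
\bx_{n+1}=Q(\bx_0,\bx_n,\bx_{n+1/2}).
\end{array}
\right.
\end{array}
\end{equation}
Then every step can be carried out, and we have the following:
\begin{enumerate}
\item
\label{p:1i}
$\delta^2\sum_{n\in\NN}\|\bu_n\|^2\leq
\sum_{n\in\NN}\|\bx_{n+1}-\bx_n\|^2\leq\|\bc-\bx_0\|^2$.
\item
\label{p:1ii}
If $\bx_n-\bp_n\weakly\bzero$, then $(\bx_n)_{n\in\NN}$ converges
strongly, and its limit is the unique point of $\bC$ nearest to
$\bx_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By monotonicity $\bc\in\bC$, and the choice
$(\bp_n,\bu_n)=(\bc,\bzero)$ is always available. Once $\bx_n$ is
defined, set $\mu_n=\|\bx_n-\bx_0\|^2$ and
$h_n\colon\bz\mapsto\scal{\bz-\bx_n}{\bx_0-\bx_n}$, so that
\begin{equation}
\label{e:cos}
(\forall\bz\in\KKK)\quad
\|\bz-\bx_n\|^2=\|\bz-\bx_0\|^2-\mu_n+2h_n(\bz).
\end{equation}
Suppose that $h_n\leq 0$ on $\bC$, as is the case for $h_0=0$. For
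every $\bz\in\KKK$,
\begin{equation}
\scal{\bz-\bx_{n+1/2}}{\bx_n-\bx_{n+1/2}}
=\theta_n\big(\scal{\bz-\bx_n}{\bu_n}+\theta_n\|\bu_n\|^2\big)
\leq\theta_n\scal{\bz-\bp_n}{\bu_n},
\end{equation}
and the last term is nonpositive on $\bC$. Lemma~\ref{l:1} therefore
applies to $(\bx_0,\bx_n,\bx_{n+1/2})$. It shows that $\bx_{n+1}$ is
defined, that
\begin{equation}
\label{e:step}
h_n(\bx_{n+1})\leq 0\quad\text{and}\quad
\delta\|\bu_n\|\leq\|\bx_{n+1}-\bx_n\|,
\end{equation}
and that, for some $\sigma_n\geq 0$ and $\omega_n\geq 0$,
\begin{equation}
\label{e:rec}
(\forall\bz\in\KKK)\quad h_{n+1}(\bz)\leq
\sigma_nh_n(\bz)+\omega_n\theta_n\scal{\bz-\bp_n}{\bu_n}.
\end{equation}
In particular $h_{n+1}\leq 0$ on $\bC$. By induction, all of this
holds for every $n\in\NN$.

\ref{p:1i}: Taking $\bz=\bc$ and then $\bz=\bx_{n+1}$ in
\eqref{e:cos}, we get
\begin{equation}
\label{e:tel}
\mu_n\leq\|\bc-\bx_0\|^2\quad\text{and}\quad
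\|\bx_{n+1}-\bx_n\|^2\leq\mu_{n+1}-\mu_n.
\end{equation}
It remains to sum over $n$ and use \eqref{e:step}.

\ref{p:1ii}: By \eqref{e:tel}, $(\mu_n)_{n\in\NN}$ increases to a
finite limit $\mu_\infty$, so $(\bx_m)_{m\in\NN}$ is bounded. By
\ref{p:1i}, $\bu_m\to\bzero$. Fix $(\bp,\bu)\in\bM$. Monotonicity
and the inequality $\scal{\bx_m-\bp_m}{\bu_m}\geq 0$ give
$\scal{\bp_m-\bp}{\bu}\leq\scal{\bp_m-\bp}{\bu_m}\leq
\scal{\bx_m-\bp}{\bu_m}$. Hence
\begin{equation}
\label{e:tail}
\scal{\bx_m-\bp}{\bu}\leq
\scal{\bx_m-\bp_m}{\bu}+\scal{\bx_m-\bp}{\bu_m}\to 0
\quad\text{as}\;m\to+\infty.
\end{equation}
Now put $\bz=\bx_m$ in \eqref{e:rec}, whose coefficients do not
depend on $m$, and apply \eqref{e:tail} to
$(\bp,\bu)=(\bp_n,\bu_n)$. Since $h_0=0$, induction on $n$ yields
\begin{equation}
\label{e:key}
(\forall n\in\NN)\quad\varlimsup_{m\to+\infty}h_n(\bx_m)\leq 0.
\end{equation}
Thus, by \eqref{e:cos},
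$\varlimsup_m\|\bx_m-\bx_n\|^2\leq\mu_\infty-\mu_n$, and the
triangle inequality gives
\begin{equation}
(\forall n\in\NN)(\forall k\in\NN)\quad\|\bx_n-\bx_k\|\leq
\sqrt{\mu_\infty-\mu_n}+\sqrt{\mu_\infty-\mu_k}.
\end{equation}
So $(\bx_n)_{n\in\NN}$ is a Cauchy sequence. Its limit
$\overline{\bx}$ lies in $\bC$ by \eqref{e:tail}. Finally, for every
$\bz\in\bC$, we have $h_n(\bz)\leq 0$, and letting $n\to+\infty$ in
\eqref{e:cos} gives
$\|\overline{\bx}-\bx_0\|^2+\|\bz-\overline{\bx}\|^2\leq
\|\bz-\bx_0\|^2$. Hence $\overline{\bx}$ is strictly closer to
$\bx_0$ than any other point of $\bC$.
\end{proof}

\begin{remark}
The numbers $\sigma$ and $\omega$ are the Lagrange multipliers of
the projection problem from which Haugazeau obtained \eqref{e:Q}.
Inequality \eqref{e:rec} expresses the familiar fact that his
half-space aggregates the earlier cuts (see, e.g.,
\cite{Comb00,Pang15}). The telescoping in \eqref{e:tel} is the usual
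one \cite{Alot15,Baus01,Comb00}, and testing against a fixed point
of the graph, as in \eqref{e:tail}, is Minty's device. The step that
we have not seen elsewhere is \eqref{e:key}: the induction which
shows that $h_n\leq 0$ on $\bC$ is run a second time, with the tail
of the sequence in place of a point of $\bC$.
\end{remark}

\section{Main result}
\label{sec:3}

We return to Problem~\ref{prob:1}. With a quadruple
$(a,b,a^*,b^*)\in\KKK\times\KKK$ we associate
\begin{equation}
\label{e:pu}
\bp=(a,b^*)\quad\text{and}\quad\bu=(a^*+L^*b^*,\,b-La).
\end{equation}
The terms involving $L$ cancel in
\begin{equation}
\label{e:skew}
\scal{\bp}{\bu}=\scal{a}{a^*}+\scal{b}{b^*},
\end{equation}
and therefore, for every $\bz=(x,v^*)\in\KKK$,
\begin{equation}
\label{e:cut}
\begin{aligned}
\scal{\bz-\bp}{\bu}
&=\scal{x}{a^*+L^*b^*}+\scal{b-La}{v^*}-\scal{a}{a^*}-\scal{b}{b^*}\\
&=\scal{x-a}{a^*+L^*v^*}+\scal{Lx-b}{b^*-v^*}.
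\end{aligned}
\end{equation}
The next facts are known (see \cite{Bric11} and
\cite[Proposition~2.2]{Alot14}), and they follow at once from these
identities.

\begin{proposition}
\label{p:2}
Let $\bM$ be the set of pairs $(\bp,\bu)$ given by \eqref{e:pu} with
$(a,a^*)\in\gra A$ and $(b,b^*)\in\gra B$. Then $\bM$ is monotone,
it contains a pair $(\bc,\bzero)$, and the set $\bC$ of \eqref{e:C}
is $\bZ$.
\end{proposition}
\begin{proof}
Since \eqref{e:pu} is linear in the quadruple, monotonicity follows
from \eqref{e:skew} applied to the difference of two quadruples. By
assumption, there exist $x\in\HH$ and $v^*\in B(Lx)$ with
$-L^*v^*\in Ax$, and the quadruple $(x,Lx,-L^*v^*,v^*)$ gives
$\bu=\bzero$. Lastly, let $\bz=(x,v^*)\in\KKK$ be arbitrary. By
\eqref{e:cut}, $\sup_{(\bp,\bu)\in\bM}\scal{\bz-\bp}{\bu}$ is the
sum of the suprema \eqref{e:max} for $A$ at $(x,-L^*v^*)$ and for
$B$ at $(Lx,v^*)$. It is thus nonpositive if and only if both
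vanish, that is, if and only if $\bz\in\bZ$.
\end{proof}

Here is the theorem of Alotaibi, Combettes, and Shahzad. In their
statement, the last line of \eqref{e:alg} is written out
componentwise according to \eqref{e:Q}.

\begin{theorem}[{\cite[Theorem~3.3]{Alot15}}]
\label{t:1}
In Problem~\ref{prob:1}, fix $\varepsilon\in\left]0,1\right[$ and
$\alpha>0$. For $(x,v^*)\in\KKK$, let $\bG_\alpha(x,v^*)$ be the set
of quadruples $(a,b,a^*,b^*)$ such that $(a,a^*)\in\gra A$,
$(b,b^*)\in\gra B$, and
\begin{equation}
\label{e:G}
\scal{x-a}{a^*+L^*v^*}+\scal{Lx-b}{b^*-v^*}
\geq\alpha\big(\|a^*+L^*b^*\|^2+\|La-b\|^2\big).
\end{equation}
Iterate
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
(a_n,b_n,a_n^*,b_n^*)\in\bG_\alpha(x_n,v_n^*),\quad
\lambda_n\in[\varepsilon,1]\\
s_n^*=a_n^*+L^*b_n^*,\quad t_n=b_n-La_n,\quad
\tau_n=\|s_n^*\|^2+\|t_n\|^2\\
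\theta_n=
\begin{cases}
0,&\text{if}\;\tau_n=0;\\
\lambda_n\big(\scal{x_n}{s_n^*}+\scal{t_n}{v_n^*}
-\scal{a_n}{a_n^*}-\scal{b_n}{b_n^*}\big)/\tau_n,
&\text{if}\;\tau_n>0
\end{cases}\\
(x_{n+1},v_{n+1}^*)=Q\big((x_0,v_0^*),(x_n,v_n^*),
(x_n-\theta_ns_n^*,v_n^*-\theta_nt_n)\big).
\end{array}
\right.
\end{array}
\end{equation}
Then $x_n$ and $v_n^*$ are defined for every $n\in\NN$, and we have
the following:
\begin{enumerate}
\item
\label{t:1i}
$\sum_{n\in\NN}\|x_{n+1}-x_n\|^2<+\infty$ and
$\sum_{n\in\NN}\|v_{n+1}^*-v_n^*\|^2<+\infty$.
\item
\label{t:1ii}
$\sum_{n\in\NN}\|s_n^*\|^2<+\infty$ and
$\sum_{n\in\NN}\|t_n\|^2<+\infty$.
\item
\label{t:1iii}
If $x_n-a_n\weakly 0$ and $v_n^*-b_n^*\weakly 0$, then
$x_n\to\overline{x}$ and $v_n^*\to\overline{v}^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\bM$ as in Proposition~\ref{p:2}. By \eqref{e:cut}, condition
\eqref{e:G} reads $\scal{(x,v^*)-\bp}{\bu}\geq\alpha\|\bu\|^2$. It
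holds when $\bu=\bzero$, so $\bG_\alpha(x,v^*)$ is never empty. Set
$\bx_n=(x_n,v_n^*)$, $\bp_n=(a_n,b_n^*)$, $\bu_n=(s_n^*,t_n)$, and
$\delta=\varepsilon\alpha$. Then $(\bp_n,\bu_n)\in\bM$. If
$\tau_n>0$, \eqref{e:cut} gives
$\theta_n=\lambda_n\scal{\bx_n-\bp_n}{\bu_n}/\|\bu_n\|^2$, whence
$\theta_n\geq\delta$ and
$\theta_n\|\bu_n\|^2\leq\scal{\bx_n-\bp_n}{\bu_n}$. If $\tau_n=0$,
then $\bu_n=\bzero$ and we may replace $\theta_n$ by $\delta$
without changing the iterates. Thus each step of \eqref{e:alg} is a
step of \eqref{e:abs}, and in particular it is defined. Since
$\bC=\bZ$, Proposition~\ref{p:1}\ref{p:1i} gives \ref{t:1i} and
\ref{t:1ii}, and Proposition~\ref{p:1}\ref{p:1ii} gives
\ref{t:1iii}.
\end{proof}

\begin{remark}
The proof yields slightly more than was claimed.
\begin{enumerate}
\item
In Theorem~\ref{t:1}\ref{t:1iii}, it suffices that
$(x_n-a_n,v_n^*-b_n^*)\weakly(0,0)$ along one subsequence. Indeed,
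in the proof of Proposition~\ref{p:1}\ref{p:1ii}, one can restrict
$m$ to this subsequence while $n$ and $k$ remain arbitrary.
\item
The maximality of $A$ and $B$ serves only to show that
$\bC\subset\bZ$. It is not used to prove that the iterates converge.
\end{enumerate}
\end{remark}

\section{Application to resolvent iterations}
\label{sec:4}

By Minty's theorem \cite{Mint62}, the resolvent
$J_T=(\mathrm{Id}+T)^{-1}$ of a maximally monotone operator $T$ is
single-valued and everywhere defined. This provides the selection
rule of \cite[Proposition~3.5]{Alot15}. For completeness, we verify
it by means of the kernel estimates suggested by
\cite[Example~3.7 and Remark~4.3]{Buic20}.

\begin{corollary}
\label{c:1}
In \eqref{e:alg}, take
$(\gamma_n,\beta_n)\in[\varepsilon,1/\varepsilon]^2$ and
\begin{equation}
\label{e:res}
\begin{aligned}
a_n&=J_{\gamma_nA}(x_n-\gamma_nL^*v_n^*),&\quad
a_n^*&=\gamma_n^{-1}(x_n-a_n)-L^*v_n^*,\\
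b_n&=J_{\beta_nB}(Lx_n+\beta_nv_n^*),&\quad
b_n^*&=\beta_n^{-1}(Lx_n-b_n)+v_n^*.
\end{aligned}
\end{equation}
This choice is admissible for
$\alpha=\varepsilon/(\varepsilon^{-1}+\|L\|)^2$. Moreover,
$\sum_{n\in\NN}(\|x_n-a_n\|^2+\|Lx_n-b_n\|^2)<+\infty$,
$x_n\to\overline{x}$, and $v_n^*\to\overline{v}^*$.
\end{corollary}
\begin{proof}
By \eqref{e:res}, $(a_n,a_n^*)\in\gra A$ and $(b_n,b_n^*)\in\gra B$.
In the notation of the previous proof, write
$\bx_n-\bp_n=(y_n,w_n)$. Then $b_n-Lx_n=\beta_nw_n$ and
$\bu_n=(\gamma_n^{-1}y_n,\beta_nw_n)+(-L^*w_n,Ly_n)$, where the last
vector is orthogonal to $(y_n,w_n)$. Hence
\begin{equation}
\scal{\bx_n-\bp_n}{\bu_n}\geq\varepsilon\|\bx_n-\bp_n\|^2
\quad\text{and}\quad
\|\bu_n\|\leq(\varepsilon^{-1}+\|L\|)\|\bx_n-\bp_n\|.
\end{equation}
These inequalities imply \eqref{e:G} at $(x_n,v_n^*)$, as well as
$\varepsilon\|\bx_n-\bp_n\|\leq\|\bu_n\|$. By
Theorem~\ref{t:1}\ref{t:1ii},
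$\sum_{n\in\NN}(\|y_n\|^2+\|w_n\|^2)<+\infty$. This gives the
summability claim and the hypothesis of
Theorem~\ref{t:1}\ref{t:1iii}.
\end{proof}

The results of \cite[Section~4]{Alot15} on systems of inclusions and
multivariate minimization are obtained there by writing
Corollary~\ref{c:1} in product spaces, and that derivation needs no
change.

\end{document}
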